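# Exact Credibility with Evolving Risk: A Classification of Linear State-Space Models for Exponential Dispersion Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a risk level that is constant in time, Jewell's theorem makes the credibility premium exactly Bayes in every regular exponential family. Ahn, Lim and Wüthrich obtained a dynamic counterpart for Poisson counts, with a risk level that is weakly stationary under arbitrary exposures. We ask which other claim distributions and autocorrelations admit such a model. The risk level is scalar, its conditional mean is affine in its own past, and the rest of its transition law may depend on past claims.

Consider a regular one-parameter family with variance function $V$, a collective mean $\mu$ and $0\le\Delta<1$. Suppose that $\Delta^2V(\theta)\le V(\Delta\theta+(1-\Delta)\mu)$ for all $\theta$. We construct a weakly stationary model with autocorrelation $\Delta^k$ in which the Kalman filter is exactly Bayes. The construction works for all admissible exposures and for every variance in the open range of conjugate prior variances. It covers the binomial and negative-binomial families and the Tweedie families with $1\le p\le 2$.

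For non-Gaussian infinitely divisible families, autocorrelations in $[0,1)$ and the same range of variances, we prove a converse. Exactness under all exposures forces a first-order, possibly seasonal, autocorrelation and determines the law of the claims. If exactness is to hold at arbitrarily small variances, the inequality on $V$ is necessary. Unless the states are uncorrelated, weak stationarity under all exposures cannot be strengthened to strict stationarity.

## 1. Introduction

### 1.1 Exact credibility

A credibility premium is the best affine predictor of a policyholder's risk level given past claims. It is *exact* if it equals the Bayes premium. For a constant risk level, Jewell (1974) proved exactness in exponential families with conjugate priors. Diaconis and Ylvisaker (1979) showed, under conditions on the support, that exactness characterizes these priors. Ohlsson and Johansson (2006) treated Tweedie claims with rating factors.

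When the risk level evolves, older claims should count less (Pinquet et al., 2001), and the credibility formula becomes a Kalman-type recursion (Gerber and Jones, 1975). This recursion is exact in Gaussian models, for every autocorrelation function and all exposures. Insurance claims are far from Gaussian, so one would like to know how much of this survives in other families.

### 1.2 Conjugate filters and state-space models

A common way to retain conjugacy is to prescribe the next prior directly from the current posterior (Smith, 1979; West et al., 1985; Harvey and Fernandes, 1989; Hansen and Tong, 2026). This gives a likelihood, but it does not say how the state moves. For gamma priors, state equations are available through beta thinning (Smith and Miller, 1986). Recursions that keep the variance of the risk level constant were developed for counts by Ahn et al. (2023) and for gamma claim sizes by Ahn et al. (2024).

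The closest work is Ahn, Lim and Wüthrich (2025). They use Strassen's theorem to reduce the existence of a state equation with linear conditional mean to a convex ordering. They verify the ordering in the Poisson–gamma case by beta–gamma algebra. As a result, their negative-binomial INGARCH model has a weakly stationary risk level with autocorrelation $\Delta^k$ under arbitrary exposures. They leave broader model classes open, and they describe the lack of strict stationarity as the cost of tractability.

A different line of work requires the latent process to evolve without feedback from the observations. It includes the conjugate filters of Bather (1965) and the theorem of Petrillo (2026) that a stationary linear Hawkes process with a continuous nonzero kernel is a Cox process exactly when the kernel is exponential. We allow feedback, as Ahn, Lim and Wüthrich do.

### 1.3 From the Poisson family to a classification

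We keep the reduction to convex order, but replace beta–gamma algebra by a differential equation that all conjugate priors satisfy. Existence then follows from a single inequality for the variance function. This reaches compound Poisson losses, whose conjugate priors are in general neither gamma nor beta laws.

We then show that, for non-Gaussian infinitely divisible families, there are no other exact models of this kind. More precisely, we consider linear evolutions of any order, with autocorrelations in $[0,1)$, that are exact under all exposures. Conjugacy, first-order dynamics and the law of the claims all follow from exactness. The same analysis shows that the loss of strict stationarity is unavoidable.

Section 2 defines the models and Section 3 states the main results. Section 4 constructs the state-space representations, and Section 5 proves the converse. Section 6 treats claim distributions used in ratemaking and can be read directly after Section 3. Section 7 concludes.

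## 2. The models

### 2.1 Exponential dispersion families and conjugate priors

Write $Z_{1:t}=(Z_1,\dots,Z_t)$. Let $\nu$ be a non-degenerate probability measure on $\mathbb R$ with cumulant function $\kappa(\eta)=\log\int e^{\eta z}\nu(dz)$. We assume throughout that the family is *regular*, meaning that $H=\{\kappa<\infty\}$ is open. The mean domain $\mathcal M=\kappa'(H)$ is then the interior of the convex hull of the support of $\nu$ (Barndorff-Nielsen, 1978). Let $\eta(\cdot)$ be the inverse of $\kappa'$, and let $V(\theta)=\kappa''(\eta(\theta))$ be the variance function.

An exposure $\lambda\ge0$ is *admissible* if $\lambda\kappa$ is the cumulant function of a probability measure $\nu_\lambda$, where $\nu_0=\delta_0$. All exposures are admissible when $\nu$ is infinitely divisible. Two families of laws will be used.

- $\mathrm{ED}(\theta,\lambda)$ has density $\exp\{\eta(\theta)z-\lambda\kappa(\eta(\theta))\}$ with respect to $\nu_\lambda$. Its mean is $\lambda\theta$ and its variance is $\lambda V(\theta)$.
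- $\Pi(m,n)$, for $m\in\mathcal M$ and $n>0$, is the conjugate prior on $\mathcal M$. Its density is
$$
p_{m,n}(\theta)=\frac{\exp\{n[m\eta(\theta)-\kappa(\eta(\theta))]\}}{K(m,n)\,V(\theta)},\qquad K(m,n)=\int_H e^{n(m\eta-\kappa(\eta))}d\eta .
$$

The function $Vp_{m,n}/n$ has derivative $(m-\theta)p_{m,n}(\theta)$. By regularity, it vanishes at both ends of $\mathcal M$. Hence $\Pi(m,n)$ has mean $m$, and
$$
\int_\theta^{\infty}(u-m)\,p_{m,n}(u)\,du=\frac{V(\theta)}{n}\,p_{m,n}(\theta),\qquad\theta\in\mathcal M. \tag{2.1}
$$
Integrating (2.1), with Tonelli's theorem on each side of $m$, gives the variance of $\Pi(m,n)$:
$$
v(m,n)=\frac1n\int V\,d\Pi(m,n)\in(0,\infty]. \tag{2.2}
$$

Fix a collective mean $\mu\in\mathcal M$. We assume that some conjugate prior has finite variance, that is,
$$
n_*:=\inf\{n>0:v(\mu,n)<\infty\}<\infty .
$$
This holds if $V(\theta)\le C(1+(\theta-\mu)^2)$, because $Vp_{\mu,n}$ is then at most a multiple of $(1+(\theta-\mu)^2)^{-n/(2C)}$.

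By Lemmas 2 and A.1 below, $v(\mu,\cdot)$ is a decreasing bijection from $(n_*,\infty)$ onto an interval $(0,\sigma_*^2)$. For the Poisson family, $\Pi(m,n)=\mathrm{Gamma}(nm,n)$, $v(m,n)=m/n$ and $\sigma_*^2=\infty$.

### 2.2 The conjugate recursion and the linear state-space model

The first model specifies only the conditional marginal laws of the states.

**Model 1 (Conjugate marginalized state-space model).** Take admissible exposures $\lambda_t$ and constants $n_t>0$, $\Delta_t\ge0$ and $c_t$, with $\Delta_t\mathcal M+c_t\subseteq\mathcal M$.

i. *Observation equation:* $Z_t\mid\Theta_t,Z_{1:t-1}\sim\mathrm{ED}(\Theta_t,\lambda_t)$.

ii. *Marginal evolution equation:* $\Theta_t\mid Z_{1:t-1}\sim\Pi(M_t,n_t)$, where
$$
m_t=\frac{n_tM_t+Z_t}{n_t+\lambda_t},\qquad M_{t+1}=\Delta_tm_t+c_t. \tag{2.3}
$$

iii. *Anchoring:* $M_1=\mu$.

Bayes' rule gives $\Theta_t\mid Z_{1:t}\sim\Pi(m_t,n_t+\lambda_t)$. The predictive density of $Z_t$ with respect to $\nu_{\lambda_t}$ is
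$$
K(m_t,n_t+\lambda_t)/K(M_t,n_t). \tag{2.4}
$$
For Poisson counts this is the heterogeneous NB-INGARCH model in its Poisson–gamma form.

**Model 2 (Linear state-space model, LSSM).** Let $\Theta_t\in\mathcal M$ and $\mathcal F_t=\sigma(\Theta_{1:t},Z_{1:t})$.

i. *Observation equation:* $Z_t\mid\Theta_t,\mathcal F_{t-1}\sim\mathrm{ED}(\Theta_t,\lambda_t)$.

ii. *Linear evolution:* for some constants $c_t$ and $\phi_{t,s}$, the conditional law of $\Theta_{t+1}$ given $\mathcal F_t$ has mean
$$
\mathbb E[\Theta_{t+1}\mid\mathcal F_t]=c_t+\sum_{s=1}^t\phi_{t,s}\Theta_s. \tag{2.5}
$$

An LSSM is *exact* if $\mathbb E[\Theta_t\mid Z_{1:t}]$ is affine in $Z_{1:t}$ for every $t$. With finite second moments, this says that the Kalman filter is the Bayes filter.

Model 2 assumes no conjugacy, no Markov property and no bound on the order. A *linear lift* of Model 1 is an LSSM with three further properties: it satisfies items ii and iii of Model 1, its transition law depends only on $(\Theta_t,Z_{1:t})$, and $\mathbb E[\Theta_{t+1}\mid\mathcal F_t]=\Delta_t\Theta_t+c_t$. This is the notion of Ahn, Lim and Wüthrich (2025). Every linear lift is exact.

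**Remark 1.** One could instead require only that the premiums $\mathbb E[\Theta_{t+1}\mid Z_{1:t}]$ be affine, as in an INGARCH model. Then forecasts at all horizons are affine. Suppose that (2.5) is an autoregression of finite order $p\ge1$ with a nonzero coefficient at lag $p$. Conditioning the equation for $\Theta_{t+p}$ on $Z_{1:t}$ expresses $\mathbb E[\Theta_t\mid Z_{1:t}]$ through these forecasts, so the model is exact in our sense.

## 3. Exact credibility under time-varying exposures

Let $\rho$ be an autocorrelation function. An LSSM *realizes* $(\mu,\sigma^2,\rho)$ if its claims are square integrable and
$$
\mathbb E[\Theta_t]=\mu,\qquad \mathrm{Cov}(\Theta_t,\Theta_{t+k})=\sigma^2\rho(k),\qquad t\ge1,\ k\ge0 .
$$
The policyholders in a portfolio share this triple but have different exposures. We therefore call the triple *attainable* if, for every admissible exposure sequence, some exact LSSM realizes it. The model may depend on the exposures in any way.

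### 3.1 Existence

For $\Delta\in[0,1)$ put $T\theta=\Delta\theta+(1-\Delta)\mu$. The key condition is
$$
\Delta^2V(\theta)\le V(T\theta)\qquad\text{for all }\theta\in\mathcal M. \tag{3.1}
$$
It holds for all $\mu$ and $\Delta$ when $\sqrt V$ is concave.

**Theorem 1.** *Assume (3.1), and let $0<\sigma^2<\sigma_*^2$. For every admissible exposure sequence there are constants $n_t$ satisfying*
$$
v(\mu,n_1)=\sigma^2,\qquad n_1\le n_{t+1}\le n_t+\lambda_t,
$$
*such that Model 1 with $\Delta_t=\Delta$ and $c_t=(1-\Delta)\mu$ has a linear lift realizing $(\mu,\sigma^2,\rho)$ with $\rho(k)=\Delta^k$. The constant $n_{t+1}$ and the transition to $\Theta_{t+1}$ use only the exposures $\lambda_{1:t}$.*

The proof closes Section 4.

### 3.2 Classification

For an integer $d\ge1$, define
$$
\rho_{\Delta,d}(k)=\begin{cases}\Delta^{k/d},& d\text{ divides }k,\\ 0,&\text{otherwise.}\end{cases}
$$
This is the autocorrelation of $d$ interleaved independent first-order processes. The case $\Delta=0$ is white noise.

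**Theorem 2.** *Let the family be infinitely divisible and non-Gaussian. Let $0\le\rho(k)<1$ for $k\ge1$.*

i. *If $(\mu,\sigma^2,\rho)$ is attainable for one $\sigma^2\in(0,\sigma_*^2)$, then $\rho=\rho_{\Delta,d}$ for some $\Delta$ and $d$. For each exposure sequence, all exact LSSMs realizing this triple give the claims the same law.*

ii. *The following are equivalent.*

- *(a) The triple $(\mu,\sigma^2,\rho)$ is attainable for arbitrarily small $\sigma^2>0$.*
- *(b) It is attainable for every $\sigma^2\in(0,\sigma_*^2)$.*
- *(c) We have $\rho=\rho_{\Delta,d}$, where $\Delta$ satisfies (3.1).*

Part i excludes, for example, the sum of a permanent and a transient effect, $\rho(k)=r+(1-r)\Delta^k$ with $0<r<1$. It also excludes long memory.

### 3.3 Discussion on strict stationarity

Suppose that $\rho$ is not white noise, and let $d$ be its first nonzero positive lag. We will use exposure sequences with
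$$
\lambda_1=\lambda>0,\qquad \lambda_s=0\ \ (2\le s\le d),\qquad \lambda_{d+1}>0. \tag{3.2}
$$
For $d=1$ this only asks that the first two exposures be positive.

**Theorem 3.** *Under the assumptions of Theorem 2, let $0<\sigma^2<\sigma_*^2$ and suppose that $\rho$ is not white noise. There are arbitrarily small $\lambda>0$ for which no exact LSSM with exposures (3.2) both realizes $(\mu,\sigma^2,\rho)$ and has $\Theta_{d+1}\overset{d}{=}\Theta_1$. If $\nu$ is compound Poisson with positive jumps, this holds for every $\lambda>0$.*

With Gaussian observations, a stationary Gaussian state process and independent noise realize any triple exactly. Among the infinitely divisible families considered here, the Gaussian family is therefore the only one that escapes either Theorem 2(i) or Theorem 3. Both theorems are proved in Section 5.

## 4. State-space representations and weak stationarity

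### 4.1 Convex ordering of conjugate priors

Write $X\preceq_{\rm cx}Y$ for the convex order. For integrable variables with equal means, it is equivalent to $C_X\le C_Y$, where $C_X(y)=\mathbb E(X-y)_+$.

Let $X$ have mean $m$ and a density $p_X$ that is positive and continuous on an open interval and zero elsewhere. On that interval its *Stein kernel* $\tau_X\ge0$ is defined by
$$
\tau_X(y)\,p_X(y)=\int_y^\infty(u-m)p_X(u)\,du=C_X(y)-(y-m)C_X'(y). \tag{4.1}
$$
By (2.1), the Stein kernel of $\Pi(m,n)$ is $V/n$. It does not depend on $m$, which is why one inequality will cover all claim histories.

The next lemma is a stationary counterpart of the comparison theorem for diffusions of Hajek (1985). We include a direct proof.

**Lemma 1.** *Let $X$ and $Y$ have the same mean, and densities as above on open intervals $I$ and $J$ with $I\subseteq J$. If $\tau_X\le\tau_Y$ on $I$, then $X\preceq_{\rm cx}Y$.*

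*Proof.* The function $D=C_X-C_Y$ tends to zero at $\pm\infty$. Outside $I$ we have $C_X(y)=(m-y)_+\le C_Y(y)$. If $D$ were positive somewhere, it would have a positive maximum at some $y\in I$. At that point $D'(y)=0$ and $D''(y)=p_X(y)-p_Y(y)\le0$. Then (4.1) gives
$$
D(y)=\tau_X(y)p_X(y)-\tau_Y(y)p_Y(y)\le0,
$$
a contradiction. ∎

**Lemma 2.**

i. *Let $\Delta\ge0$ and $\Delta\mathcal M+c\subseteq\mathcal M$. Suppose that $n'\Delta^2V(\theta)\le nV(\Delta\theta+c)$ on $\mathcal M$. For every $m$, if $\Theta\sim\Pi(m,n)$ and $Y\sim\Pi(\Delta m+c,n')$, then $\Delta\Theta+c\preceq_{\rm cx}Y$.*

ii. *If $n'<n$, then $v(m,n)\le v(m,n')$. The inequality is strict when $v(m,n)<\infty$.*

iii. *If $\varphi\ge0$ is convex on $\mathcal M$, then $m\mapsto\int\varphi\,d\Pi(m,n)$ is convex.*

*Proof.* i. The case $\Delta=0$ is Jensen's inequality. For $\Delta>0$, the Stein kernel of $\Delta\Theta+c$ at the point $\Delta\theta+c$ is $\Delta^2V(\theta)/n$. Apply Lemma 1.

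ii. Apply part i with $\Delta=1$ and $c=0$. The two laws differ because their Stein kernels differ. Distinct laws in convex order cannot have the same finite variance.

iii. Let $m=am'+(1-a)m''$ with $0<a<1$, and put $Q=a\Pi(m',n)+(1-a)\Pi(m'',n)$. The density of $Q$ with respect to $\Pi(m,n)$ has the form
$$
Ae^{n(m'-m)\eta(\theta)}+Be^{n(m''-m)\eta(\theta)},\qquad A,B>0 .
$$
This is convex in $\eta$, so the set of $\theta$ where it is below one is an interval. For two laws with equal means, this property implies $\Pi(m,n)\preceq_{\rm cx}Q$, by the cut criterion of Karlin and Novikoff (1963). ∎

Part iii is an instance of the preservation of convexity by totally positive kernels (Karlin, 1968). Related properties of posterior updates are studied by Bayraktar and Wang (2026).

### 4.2 Lifting the conjugate recursion

**Theorem 4.** *Model 1 has a linear lift if, for all $t\ge1$ and $\theta\in\mathcal M$,*
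$$
n_{t+1}\,\Delta_t^2\,V(\theta)\le(n_t+\lambda_t)\,V(\Delta_t\theta+c_t). \tag{4.2}
$$
*If $V(\theta)=\theta^p$ on $(0,\infty)$ with $1\le p\le2$, and all $\Delta_t>0$, then a linear lift exists if and only if*
$$
\Delta_t^{2-p}\,n_{t+1}\le n_t+\lambda_t\qquad\text{for all }t. \tag{4.3}
$$

For $p=1$, condition (4.3) is the criterion of Ahn, Lim and Wüthrich (2025). With $\Delta_t=1$ and $c_t=0$, the theorem gives a martingale state for every discounted conjugate filter in a regular one-parameter family.

*Proof.* We use Strassen's (1965) theorem in the measurable form of Leskelä and Vihola (2017). It states that if two probability kernels with finite means satisfy $P_m\preceq_{\rm cx}Q_m$ for every $m$, then martingale couplings of $P_m$ and $Q_m$ can be chosen measurably in $m$.

Fix $t$. Let $P_m$ be the image of $\Pi(m,n_t+\lambda_t)$ under $\theta\mapsto\Delta_t\theta+c_t$, and let $Q_m=\Pi(\Delta_tm+c_t,n_{t+1})$. These laws are ordered by Lemma 2(i). Disintegrating the couplings gives a kernel $R_t(m,x,dy)$ that carries $P_m$ to $Q_m$ and has mean $x$ for $P_m$-almost every $x$.

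Start with $\Theta_1\sim\Pi(\mu,n_1)$. At each time $t$, draw $Z_t$ from the observation equation and then draw
$$
\Theta_{t+1}\mid\mathcal F_t\sim R_t(m_t,\Delta_t\Theta_t+c_t,\cdot).
$$
If $\Theta_t\mid Z_{1:t-1}\sim\Pi(M_t,n_t)$, then $\Theta_t\mid Z_{1:t}\sim\Pi(m_t,n_t+\lambda_t)$. It follows that $\Theta_{t+1}\mid Z_{1:t}\sim\Pi(M_{t+1},n_{t+1})$, and that the conditional mean given $\mathcal F_t$ is $\Delta_t\Theta_t+c_t$. Induction proves the first claim.

Now let $V(\theta)=\theta^p$. Then $c_t\ge0$, and (4.2) is equivalent to (4.3). Suppose that (4.3) fails at time $t$. Fix a history, let $X\sim P_{m_t}$ and $Y\sim Q_{m_t}$, and write $M$ for their common mean. As $y\to\infty$,
$$
\frac{\tau_Y(y)}{\tau_X(y)}\to r:=\frac{n_t+\lambda_t}{\Delta_t^{2-p}n_{t+1}}<1 .
$$
Put $g_X=\tau_Xp_X$ and $g_Y=\tau_Yp_Y$. By (4.1),
$$
\Big(\log\frac{g_X}{g_Y}\Big)'(y)=(y-M)\Big(\frac1{\tau_Y(y)}-\frac1{\tau_X(y)}\Big)\sim(1-r)\,n_{t+1}\,y^{1-p}.
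$$
Since $p\le2$, we obtain $g_X>g_Y$ for large $y$. For $y>M$, equation (4.1) also gives
$$
C_X(y)=(y-M)\int_y^\infty\frac{g_X(u)}{(u-M)^2}\,du,
$$
and likewise for $Y$. Hence $C_X(y)>C_Y(y)$ for large $y$, for every history. A linear lift would imply $C_X\le C_Y$ for almost every history, by conditional Jensen's inequality. So no linear lift exists. ∎

### 4.3 Mean and variance stationarity of the latent states

It remains to choose $n_{t+1}$ so that the variance stays constant and (4.2) holds. Put
$$
s(m,n)=\int(\theta-\mu)^2\,d\Pi(m,n)=(m-\mu)^2+v(m,n).
$$
By Lemma 2, $s$ is convex in $m$. It is nonincreasing in $n$, and strictly decreasing where it is finite.

**Lemma 3.** *Let $n_*<n_1\le N$, $\sigma^2=v(\mu,n_1)$ and $\Delta\in[0,1)$. Let $m$ be an $\mathcal M$-valued random variable with mean $\mu$ and $\mathbb E[s(m,N)]=\sigma^2$. Then the equation*
$$
F(n):=\mathbb E[s(Tm,n)]=\sigma^2 \tag{4.4}
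$$
*has at most one solution, and any solution lies in $[n_1,N]$. Under (3.1), a solution exists.*

*Proof.* Jensen's inequality gives $F(n_1)\ge s(\mu,n_1)=\sigma^2$. Convexity and Jensen's inequality also give
$$
F(N)\le\Delta\,\mathbb E[s(m,N)]+(1-\Delta)\,s(\mu,N)\le\mathbb E[s(m,N)]=\sigma^2 .
$$
The first claim follows from the monotonicity of $s$ in $n$.

Assume (3.1). If $\Delta=0$, then $n_1$ is a solution. If $\Delta>0$, Lemma 2(i) gives $\Delta^2v(u,n_1)\le v(Tu,n_1)$ for all $u\in\mathcal M$. Choose $\delta>0$ with $[\mu-\delta,\mu+\delta]\subset\mathcal M$. Let $k\ge0$ be the smallest integer with $\Delta^k|u-\mu|\le\delta$. By Lemma A.1,
$$
v(u,n_1)\le\Delta^{-2k}\max_{|w-\mu|\le\delta}v(w,n_1)\le C(1+u^2).
$$
Since $m$ is square integrable, dominated convergence shows that $F$ is finite and continuous on $[n_1,N]$. The intermediate value theorem gives a solution. ∎

*Proof of Theorem 1.* Choose $n_1>n_*$ with $v(\mu,n_1)=\sigma^2$. Suppose that $n_1,\dots,n_t$ have been chosen, that $n_t\ge n_1$, and that $\Theta_t$ has mean $\mu$ and variance $\sigma^2$ in Model 1. Then $\mathbb E[m_t]=\mu$ and $\mathbb E[s(m_t,n_t+\lambda_t)]=\sigma^2$.

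Apply Lemma 3 with $m=m_t$ and $N=n_t+\lambda_t$, and let $n_{t+1}$ solve (4.4). Then $\Theta_{t+1}$ has mean $\mu$ and variance $\sigma^2$, and $n_1\le n_{t+1}\le n_t+\lambda_t$. The upper bound and (3.1) imply (4.2), so Theorem 4 provides a linear lift.

In this lift $\mathbb E[\Theta_{t+k}-\mu\mid\mathcal F_t]=\Delta^k(\Theta_t-\mu)$, which gives the covariances. Finally, (2.2) gives $\mathbb E[V(\Theta_t)]=n_t\mathbb E[v(M_t,n_t)]\le n_t\sigma^2$. Hence the claims are square integrable. ∎

## 5. Identifying the exact linear state-space models

In this section the family is infinitely divisible and non-Gaussian. Thus
$$
\kappa(\eta)=\kappa'(0)\eta+\frac b2\eta^2+\int(e^{\eta y}-1-\eta y)\,L(dy), \tag{5.1}
$$
with $b\ge0$ and a nonzero Lévy measure $L$. A *jump size* is a nonzero point of the support of $L$.

### 5.1 Exactness forces conjugacy

**Lemma 4.**

i. *The function $V$ is convex and non-constant, and $V>b$. It is nondecreasing if there is no negative jump size, and nonincreasing if there is no positive jump size.*

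ii. *If $x$ is a jump size and $\lambda>0$, then $\operatorname{supp}\nu_\lambda+x\subseteq\operatorname{supp}\nu_\lambda$. In particular, $\mathcal M$ is unbounded in the direction of $x$.*

*Proof.* The function $\kappa''(\eta)=b+\int y^2e^{\eta y}L(dy)$ is log-convex and non-constant. Moreover, $V'(\kappa'(\eta))=(\log\kappa'')'(\eta)$. This proves i.

For ii, split off from $\nu_\lambda$ the compound Poisson factor with jumps $|y|>|x|/2$. Its support is stable under addition of $x$. The support of a convolution is the closure of the sum of the supports. ∎

**Lemma 5.** *Consider an exact LSSM with square integrable states and claims.*

i. *Every forecast $\mathbb E[\Theta_{t+k}\mid Z_{1:t}]$ is affine in $Z_{1:t}$.*

ii. *Put $M_t=\mathbb E[\Theta_t\mid Z_{1:t-1}]$ and $P_t=\mathbb E(\Theta_t-M_t)^2$. If $\lambda_t>0$ and $P_t>0$, then $\Theta_t\mid Z_{1:t-1}\sim\Pi(M_t,n_t)$ for a constant $n_t>0$.*

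*Proof.* Write $\mathbb E[\Theta_t\mid Z_{1:t}]=aZ_t+B$, with $B$ affine in $Z_{1:t-1}$. Conditioning on $Z_{1:t-1}$ gives $(1-a\lambda_t)M_t=B$. Therefore
$$
\mathbb E[\Theta_t\mid Z_{1:t}]-M_t=a(Z_t-\lambda_tM_t).
$$
If $\lambda_t>0$, multiply by $Z_t-\lambda_tM_t$ and take expectations. This yields
$$
a=\frac{P_t}{\lambda_tP_t+\mathbb E[V(\Theta_t)]}.
$$
Thus $a\lambda_t<1$, which is also true if $\lambda_t=0$. It follows that $M_t$ is affine, and so is $\mathbb E[Z_t\mid Z_{1:t-1}]=\lambda_tM_t$. Repeated conditioning proves i.

For ii, put $n_t=\mathbb E[V(\Theta_t)]/P_t$. The filter then equals $(n_tM_t+Z_t)/(n_t+\lambda_t)$. Apply Lemma B.1 to the conditional law of $\Theta_t$, for almost every history. ∎

### 5.2 Comparing two conditional variances

The obstruction to higher order is visible as soon as two correlated states have been observed.

**Proposition 1.** *Let $\sigma^2=v(\mu,n)$ with $n>n_*$. Let $d$ be the first nonzero positive lag of $\rho$, and suppose that $\Delta=\rho(d)\in(0,1)$. Consider an exact LSSM with exposures (3.2) that realizes $(\mu,\sigma^2,\rho)$. Put $m=(n\mu+Z_1)/(n+\lambda)$.*

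i. *We have $\Theta_1\sim\Pi(\mu,n)$ and $\Theta_{d+1}\mid Z_1\sim\Pi(Tm,n')$, where $n\le n'\le n+\lambda$.*

ii. *Almost surely, $\Delta^2v(m,n+\lambda)\le v(Tm,n)$.*

iii. *If $\rho\ne\rho_{\Delta,d}$, there is a constant $r<1$ such that, almost surely,*
$$
v(m,n+\lambda)=r\,v(Tm,n')\le v(Tm,n).
$$

*Proof.* By (2.5), $\mathbb E[\Theta_{t+k}\mid\mathcal F_t]$ is affine in $\Theta_{1:t}$. It is therefore the linear projection of $\Theta_{t+k}$ on $(1,\Theta_{1:t})$. In particular,
$$
\mathbb E[\Theta_s\mid\mathcal F_1]=\mu\quad(2\le s\le d),\qquad \mathbb E[\Theta_{d+1}\mid\mathcal F_d]=T\Theta_1. \tag{5.2}
$$

i. By Lemma 5, $\Theta_1$ has a conjugate law. Its mean and variance identify this law as $\Pi(\mu,n)$. Hence $\Theta_1\mid Z_1\sim\Pi(m,n+\lambda)$.

The claims $Z_2,\dots,Z_d$ vanish. So (5.2) gives $M_{d+1}=Tm$ and $P_{d+1}\ge(1-\Delta^2)\sigma^2>0$. Lemma 5 now shows that $\Theta_{d+1}\mid Z_1\sim\Pi(Tm,n')$ for some constant $n'$. Since $\mathrm{Var}(\Theta_{d+1})=\sigma^2$, Lemma 3 places $n'$ in $[n,n+\lambda]$.

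ii. By (5.2), $\mathrm{Var}(\Theta_{d+1}\mid Z_1)\ge\Delta^2\mathrm{Var}(\Theta_1\mid Z_1)$. Also $v(Tm,n')\le v(Tm,n)$.

iii. Since $\rho\ne\rho_{\Delta,d}$, there is $j\ge1$ with $\rho(d+j)\ne\Delta\rho(j)$. Write
$$
U=\mathbb E[\Theta_{d+1+j}\mid\mathcal F_{d+1}]=a_0+\sum_{s=1}^{d+1}a_s\Theta_s .
$$
The states $\Theta_2,\dots,\Theta_d$ are uncorrelated with $\Theta_1$ and $\Theta_{d+1}$. The normal equations therefore give
$$
a_1=\frac{\rho(d+j)-\Delta\rho(j)}{1-\Delta^2}\ne0 .
$$
For $2\le s\le d$, (5.2) gives $\mathrm{Cov}(\Theta_s,\Theta_{d+1}\mid Z_1)=\Delta\,\mathrm{Cov}(\Theta_s,\Theta_1\mid Z_1)=0$. Hence
$$
\mathrm{Cov}(U,\Theta_{d+1}\mid Z_1)=a_1\Delta\,v(m,n+\lambda)+a_{d+1}\,v(Tm,n'). \tag{5.3}
$$

We compute the same covariance a second way. By Lemma 5(i), $\mathbb E[U\mid Z_{1:d+1}]$ is affine. Let $\gamma$ be its coefficient of $Z_{d+1}$, and put $\ell=\lambda_{d+1}$. The observation equation and (2.2) give
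$$
\begin{aligned}
\ell\,\mathrm{Cov}(U,\Theta_{d+1}\mid Z_1)&=\mathrm{Cov}(U,Z_{d+1}\mid Z_1)\\
&=\gamma\,\mathrm{Var}(Z_{d+1}\mid Z_1)=\gamma\,\ell\,(\ell+n')\,v(Tm,n').
\end{aligned}
$$
Comparison with (5.3) shows that $v(m,n+\lambda)=r\,v(Tm,n')$ for a constant $r$. Taking expectations,
$$
r=\frac{\sigma^2-\mathrm{Var}(m)}{\sigma^2-\Delta^2\mathrm{Var}(m)}<1 .\qquad∎
$$

**Remark 2.** For Poisson counts, part iii would make $m/Tm$ almost surely constant, which is impossible. So if $0<\rho(1)<1$, exactness for a *single* exposure sequence with $\lambda_1,\lambda_2>0$ already forces $\rho(k)=\rho(1)^k$.

### 5.3 Necessity of first-order dynamics and of the variance condition

*Proof of Theorem 2.* We begin with a limiting argument. Fix $n>n_*$ and $C>0$. Suppose that, for every $\lambda>0$,
$$
C\,v(m,n+\lambda)\le v(Tm,n),\qquad m=\frac{n\mu+z}{n+\lambda}, \tag{5.4}
$$
for $\nu_\lambda$-almost every $z$. By continuity (Lemma A.1), (5.4) holds on the whole support of $\nu_\lambda$.

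As $\lambda\downarrow0$, the measure $\nu_\lambda$ converges weakly to $\delta_0$, so it has support points $z_\lambda\to0$. If $x$ is a jump size, then $z_\lambda+jx$ is also a support point, by Lemma 4. Passing to the limit gives
$$
C\,v(m,n)\le v(Tm,n)\qquad\text{for }m=\mu+jx/n,\quad j=1,2,\dots \tag{5.5}
$$
The law of $Z_1$ is equivalent to $\nu_\lambda$, so Proposition 1 supplies inequalities of the form (5.4).

*Part i.* White noise equals $\rho_{0,1}$. Otherwise, take $d$, $\Delta$ and $n$ as in Proposition 1, and suppose that $\rho\ne\rho_{\Delta,d}$. Then (5.5) holds with $C=1$.

Since $V$ is non-constant, we may assume that $V'>0$ somewhere, after changing the signs of claims and states if necessary. By Lemma 4, there is then a positive jump size $x$, and $V(\theta)\to\infty$ as $\theta\to\infty$. The function
$$
m\mapsto n\,v(m,n)=\int V\,d\Pi(m,n)
$$
is finite by Lemma A.1 and convex by Lemma 2(iii). By Jensen's inequality it is at least $V(m)$. It is therefore strictly increasing for large $m$. Since $m>Tm\to\infty$, we obtain $v(m,n)>v(Tm,n)$ for large $m$. This contradicts (5.5), so $\rho=\rho_{\Delta,d}$.

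We prove uniqueness by induction on $t$. Suppose that the law of $Z_{1:t-1}$ is determined. If $\lambda_t=0$, then $Z_t=0$. If $\lambda_t>0$, then $P_t\ge(1-\Delta^2)\sigma^2>0$, and Lemma 5 gives $\Theta_t\mid Z_{1:t-1}\sim\Pi(M_t,n_t)$ with $M_t$ affine.

For $s<t$, the variable $\mathbb E[\Theta_t\mid\mathcal F_s]$ is a function of $\Theta_{1:s}$. Hence $\mathrm{Cov}(\Theta_t,Z_s)=\lambda_s\sigma^2\rho(t-s)$. These covariances determine $M_t$ as a linear projection. The equation $\mathbb E[s(M_t,n_t)]=\sigma^2$ then determines $n_t$, by strict monotonicity. Finally, (2.4) determines the law of $Z_{1:t}$.

*Part ii.* Assume (c). Apply Theorem 1 independently on each of the $d$ residue classes of the time index. The interleaved process is an exact LSSM with autocorrelation $\rho_{\Delta,d}$. This proves (b), and (b) clearly implies (a).

Assume (a). By part i, $\rho=\rho_{\Delta,d}$. Condition (3.1) is trivial for $\Delta=0$, so let $\Delta>0$. By Proposition 1(ii), (5.5) holds with $C=\Delta^2$ along a sequence $n\to\infty$.

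Let $\theta>\mu$. If there is a positive jump size $x$, choose $j=j(n)$ with $\mu+jx/n\to\theta$. Multiply (5.5) by $n$ and apply Lemma A.1(ii). This gives $\Delta^2V(\theta)\le V(T\theta)$. If there is no positive jump size, then $V$ is nonincreasing, and $V(\theta)\le V(T\theta)$ holds directly. The case $\theta<\mu$ is symmetric, and $\theta=\mu$ is trivial. This proves (c). ∎

**Remark 3.** The proof uses the sign of $\rho$ only at its first nonzero lag. For nonnegative claims that sign is necessarily positive, since otherwise the premium $Tm$ would be negative after a large first claim.

*Proof of Theorem 3.* Take $n$ and $\Delta$ as in Proposition 1. Let $Z^{(\lambda)}$ denote a claim with exposure $\lambda$ whose risk level $\Theta$ has law $\Pi(\mu,n)$. Let $m^{(\lambda)}$ be the corresponding posterior mean. By (2.2),
$$
\mathrm{Var}(Z^{(\lambda)})=\lambda(n+\lambda)\sigma^2,\qquad \mathrm{Var}(m^{(\lambda)})=\frac{\lambda\sigma^2}{n+\lambda}.
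$$

Suppose that a model with $\Theta_{d+1}\overset d=\Theta_1$ exists for a given $\lambda$. Put $\lambda'=n'-n\ge0$. We then have two representations of the same law:
$$
\mathbb E\big[\Pi(Tm^{(\lambda)},n')\big]=\Pi(\mu,n)=\mathbb E\big[\Pi(m^{(\lambda')},n')\big].
$$
The first comes from Proposition 1(i). The second says that the posterior averages to the prior.

A mixture $\int\Pi(m,n')\,Q(dm)$ determines the function $\eta\mapsto\int e^{n'm\eta}K(m,n')^{-1}Q(dm)$ on $H$. By uniqueness of Laplace transforms, it determines $Q$. Thus $Tm^{(\lambda)}\overset d=m^{(\lambda')}$. Comparing variances gives
$$
\frac{\lambda'}{n+\lambda'}=\Delta^2\frac{\lambda}{n+\lambda}. \tag{5.6}
$$
So $0<\lambda'<\lambda$, and $Z^{(\lambda')}$ has the law of an increasing affine function of $Z^{(\lambda)}$.

If $\nu$ is compound Poisson with positive jumps, the two laws must put equal mass on their smallest support point, which is zero. This is impossible, because $\mathbb P(Z^{(\lambda)}=0)$ is strictly decreasing in $\lambda$.

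In general, suppose that such a model exists for every $\lambda\in(0,\lambda_0]$. Iterating (5.6) produces exposures tending to zero along which
$$
Y_\lambda=\frac{Z^{(\lambda)}-\lambda\mu}{\sqrt{\lambda(n+\lambda)\sigma^2}}
$$
has one fixed law, of variance one. Given $\Theta$, the variable $Z^{(\lambda)}$ is distributed as a Lévy process at time $\lambda$, with Gaussian coefficient $b$. By the Lévy–Khintchine formula and dominated convergence, $Y_\lambda$ converges in law to $N(0,b/(n\sigma^2))$ as $\lambda\downarrow0$. Hence $b=n\sigma^2=\mathbb E[V(\Theta)]$. This contradicts $V>b$. ∎

## 6. Application to claim distributions used in ratemaking

**Example 1 (Quadratic variance functions).** The function $\sqrt V$ is concave for the Poisson, binomial, negative-binomial and gamma families. Theorem 1 therefore applies to them for all $\mu$ and $\Delta$.

When $V$ is quadratic, constant mean and variance imply $\mathbb E[V(\Theta_t)]=n_1\sigma^2$ for all $t$. By (2.2), the identity $\mathrm{Var}(M_{t+1})=\Delta^2\mathrm{Var}(m_t)$ then becomes
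$$
\frac1{n_{t+1}}=\frac{\Delta^2}{n_t+\lambda_t}+\frac{1-\Delta^2}{n_1}.
$$
This is the recursion found for Poisson counts by Ahn et al. (2023). It has a weakly stationary linear lift in all four families. By contrast, the hyperbolic secant family, with $V(\theta)=1+\theta^2$ on $\mathbb R$, satisfies (3.1) for $\Delta>0$ only when $\mu=0$.

**Example 2 (Tweedie losses with covariates).** Let $1<p<2$ and $\mu=1$. Suppose that the loss $Y_t$ is Tweedie with mean $r_t\Theta_t$ and variance $\varphi(r_t\Theta_t)^p/w_t$. Here $r_t=\exp(\mathbf x_t^\top\boldsymbol\beta)$ is the a priori premium, $w_t$ is a weight and $\varphi$ is the dispersion. The rescaling used by Ohlsson and Johansson (2006) gives
$$
Z_t=\frac{\lambda_tY_t}{r_t}\sim\mathrm{ED}(\Theta_t,\lambda_t),\qquad\lambda_t=\frac{w_t\,r_t^{2-p}}{\varphi},\qquad V(\theta)=\theta^p .
$$
Here $\sqrt V$ is concave, $n_*=0$ and $v(1,n)\ge1/n$, so $\sigma_*^2=\infty$. Theorem 1 thus applies to every variance, every $\Delta\in[0,1)$ and every covariate path. The Bayes premium is $r_{t+1}M_{t+1}$, and the likelihood is a product of the ratios (2.4). The constants $n_t$ solve the scalar equations (4.4), which do not involve the observed claims.

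**Example 3 (The role of the claim size distribution).** Consider compound Poisson losses with a claim size density $f$ such that $g(y)=yf(y)$ is log-concave on $(0,\infty)$. The family is regular. Indeed, if $H$ has a finite endpoint $\eta_+$, then $g(y)e^{\eta_+y}$ is nondecreasing, so $\kappa(\eta_+)=\infty$.

For a log-concave function $h\ge0$ on $(0,\infty)$, the sequence $\int y^jh(y)\,dy/j!$ is log-concave (Karlin et al., 1961). Taking $h(y)=g(y)e^{\eta y}$ gives $2\kappa''\kappa''''\le3(\kappa''')^2$. This is equivalent to $2VV''\le(V')^2$, that is, to concavity of $\sqrt V$. So Theorem 1 applies for all $\mu$ and $\Delta$.

Rare large claims can destroy this property. Take
$$
\kappa(\eta)=(e^\eta-1)+\frac{e^{20\eta}-1}{400},\qquad\mu=\frac12 .
$$
At $\theta=\kappa'(0)=1.05$ we have $V(\theta)=2$ and $V'(\theta)=10.5$. The function $\Delta\mapsto V(T\theta)-\Delta^2V(\theta)$ vanishes at $\Delta=1$, where its derivative is $0.55\cdot10.5-4>0$. Hence (3.1) fails for all $\Delta<1$ close to one. For each such $\Delta$, Theorem 2 shows that the autocorrelation $\Delta^k$ is not attainable at sufficiently small variances. Jewell's static theorem nevertheless holds in this family.

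## 7. Conclusion

Exact credibility extends from a constant risk level to a weakly stationary one whenever the variance function satisfies (3.1) and $\sigma^2<\sigma_*^2$. For non-Gaussian infinitely divisible families and autocorrelations in $[0,1)$, these models and their seasonal versions account for all autocorrelations that are attainable at arbitrarily small variances. In the Poisson case, exactness and a weakly stationary first-order linear evolution single out the claims law of Ahn, Lim and Wüthrich (2025).

The converse relies on the linear evolution (2.5) of the scalar risk level. It leaves open models with further hidden variables or a nonlinear conditional mean. Theorem 2 shows that exact higher-order models for all exposures must be sought among those.

## Appendix A. Miscellaneous results

**Lemma A.1.**

i. *The function $v$ is finite and continuous on $\mathcal M\times(n_*,\infty)$.*

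ii. *If $m_j\to\theta\in\mathcal M$ and $n_j\to\infty$, then $n_j\,v(m_j,n_j)\to V(\theta)$.*

*Proof.* i. Given $n>n_*$, choose $n_0<n$ with $v(\mu,n_0)<\infty$. The derivative of $\log(p_{m,n}/p_{\mu,n_0})$ is
$$
\frac{nm-n_0\mu-(n-n_0)\theta}{V(\theta)} .
$$
Hence the density ratio is bounded for large $|\theta|$, and $v(m,n)<\infty$.

By (2.2), $nv(m,n)$ is the ratio of $\int\kappa''e^{nm\eta-n\kappa}d\eta$ to $\int e^{nm\eta-n\kappa}d\eta$. Both are Laplace transforms in the variables $(nm,n)$. They are finite on an open set, so they are continuous there.

ii. Fix $n_0>n_*$. The measure $e^{n_0(\mu\eta-\kappa(\eta))}d\eta$ integrates $1+\kappa''$. With respect to it, the law of $\eta$ under $\Pi(m_j,n_j)$ has density proportional to $e^{(n_j-n_0)f_j}$, where
$$
f_j(\eta)=\tilde m_j\eta-\kappa(\eta),\qquad\tilde m_j=\frac{n_jm_j-n_0\mu}{n_j-n_0}\to\theta .
$$
Let $U$ be a neighborhood of $\eta(\theta)$. By strict concavity, there are a smaller neighborhood $U'$ and $\delta>0$ such that $\inf_{U'}f_j\ge\sup_{H\setminus U}f_j+\delta$ for large $j$. The contribution of $H\setminus U$ to the expectation of $1+\kappa''$ is therefore $O(e^{-\delta n_j})$. Continuity of $\kappa''$ gives the claim. ∎

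## Appendix B. Characterization of the conjugate prior

The following lemma adapts the integration-by-parts argument of Diaconis and Ylvisaker (1979). Infinite divisibility replaces their conditions on the support.

**Lemma B.1.** *Let the family be infinitely divisible and non-Gaussian, and let $\lambda,n>0$. Let $\Theta$ be an integrable $\mathcal M$-valued variable with mean $m$, and let $Z\mid\Theta\sim\mathrm{ED}(\Theta,\lambda)$. If $\mathbb E[\Theta\mid Z]=(nm+Z)/(n+\lambda)$ almost surely, then $\Theta\sim\Pi(m,n)$.*

*Proof.* After a change of sign we may assume that there is a jump size $x>0$. Let $\pi$ be the law of $\eta(\Theta)$, and put
$$
\alpha(d\eta)=e^{-\lambda\kappa(\eta)}\pi(d\eta),\qquad h=(n+\lambda)\kappa'-nm,\qquad I(z)=\sup_{\eta\in H}\{\eta z-\lambda\kappa(\eta)\}.
$$
The function $h$ is $\pi$-integrable, and $I$ is locally bounded on $\lambda\mathcal M$. By Bayes' rule,
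$$
\int h(\eta)e^{\eta z}\alpha(d\eta)=z\int e^{\eta z}\alpha(d\eta) \tag{B.1}
$$
for $\nu_\lambda$-almost every $z$. Both sides are continuous on $\lambda\mathcal M$, by dominated convergence. By Lemma 4(ii), (B.1) therefore holds at all points $z_j=z_0+jx$, $j\ge0$, for some positive $z_0\in\lambda\mathcal M$.

Define $G(u)=\int_{(u,\infty)}h\,d\alpha$ for $u\in\mathbb R$. For $z>0$ we have $e^{\eta z}=z\int_{-\infty}^\eta e^{uz}du$. Fubini's theorem then gives
$$
\int e^{uz_j}G(u)\,du=\int e^{uz_j}\alpha(du),\qquad \int e^{uz_j}|G(u)|\,du\le\frac{e^{I(z_j)}}{z_0}\int|h|\,d\pi .
$$
Consider the positive measures $e^{uz_0}G^+(u)\,du$ and $e^{uz_0}\{\alpha(du)+G^-(u)\,du\}$. Their images under $u\mapsto e^{xu}$ have the same moments $a_j$, and $a_j\le Ce^{I(z_j)}$.

We now bound these moments. For $\eta\ge0$, keeping only the jumps $y\ge3x/4$ in (5.1) gives
$$
\lambda\kappa(\eta)\ge c\,e^{3x\eta/4}-C(1+\eta)
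$$
with $c>0$. For $\eta<0$, we have $\eta z_j-\lambda\kappa(\eta)\le I(z_0)$. Hence $I(z_j)\le\frac43j\log j+O(j)$, and so $\sum_{j\ge1}a_j^{-1/(2j)}=\infty$.

By Carleman's criterion, a measure on $[0,\infty)$ whose moments satisfy this condition is determined by them (Schmüdgen, 2017). The two measures therefore coincide, which means that $\alpha(du)=G(u)\,du$. The definition of $G$ now gives $G'=-hG$ on $H$. Thus $G(\eta)\propto e^{nm\eta-(n+\lambda)\kappa(\eta)}$, and $\pi(d\eta)\propto e^{n(m\eta-\kappa(\eta))}d\eta$. ∎
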